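\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\osc}{osc}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}

\begin{document}
\title{Computational limits of intersection control in networks with spillback and start-up lost time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Position weighted backpressure (PWBP) was proposed as a policy that stabilizes a road network with spillback and start-up lost times whenever some policy does. This paper asks how much of that goal any algorithm can reach. We use deterministic kinematic wave dynamics, constant demands, three-phase intersections, and a lost time $\delta>0$ at the start of each green. The networks are acyclic, need not be planar, and have routes that share no arcs.

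We prove that it is undecidable whether a given demand can be stabilized. We also construct a network whose queues stay bounded under some signal plan but tend to infinity under every computable plan. Its demand lies on the boundary of the capacity region. For the interior we find the order of the loss due to efficient computation. If every arc stores at least $L>6\delta$ time units of saturation flow, a fixed-time plan attains a fraction $1-6\delta/L$ of capacity. For an absolute constant $c>0$ and every fixed $L\ge\delta$, approximating capacity within a factor $1-c\delta/L$ is NP-hard. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time controller with a fixed cadence keeps mean queues polynomial in the network size for all demands up to that fraction of capacity.

\medskip
\noindent\textbf{Keywords}: Backpressure, capacity region, kinematic waves, lost time, undecidability, intersection control
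\end{abstract}

\section{Introduction}
Backpressure scheduling originated in radio networks \cite{TE} and was brought to traffic signals in \cite{Wong,Var}. With point queues and costless switching, a linear program describes the demands that can be served. A rule evaluated separately at each intersection stabilizes every demand in the interior of that set. Later variants account for finite storage \cite{Greg,Xiao}.

Li and Jabari \cite{LJ} moved the theory to continuum traffic dynamics. Their PWBP policy is designed for spillback, start-up lost time, and the bottlenecks that form where a road widens before a stop line. Its stated aim is strong stability whenever some policy achieves it. They define a capacity region $\Lambda$ as the convex hull of the demands served by static phasing schemes. They also point out that their optimization splits by intersection, and so avoids the NP-hardness met in wireless networks. A recent survey reports PWBP as a maximally stable policy \cite{Review}.

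The closest negative results concern other models or other questions. Stability of a \emph{given} priority policy is undecidable in multiclass queueing networks \cite{GK}. Optimal control of closed queueing networks needs exponential time \cite{PT}. Safe scheduling of constant-rate systems becomes undecidable when guards are added to the model \cite{ATW}. Optimizing signal offsets for travel time is NP-hard \cite{KS}, and low-delay scheduling is hard in wireless networks with general interference \cite{STT}. We know of no earlier undecidability result for the \emph{existence} of a stabilizing signal plan. In this question there are no priorities or guards with which to program the network. The controller may show any phase at any time, so the demand alone has to force a computation.

This paper proves two limits that apply even to centralized controllers that know the demand. The setting is a deterministic kinematic wave model with the three features above, in which lost time is a dead interval of length $\delta$.
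\begin{enumerate}
\item Stabilizability is undecidable, and there is a stabilizable network that no computable plan stabilizes (Theorem~\ref{T:main}). No plan with a rational cadence stabilizes it either, which covers PWBP run at such a cadence with random tie-breaking. The demand has no slack, and we prove only that the queues diverge, not how fast.
\item On arcs of storage $L$, the fraction of capacity lost to efficient computation is of order $\delta/L$, unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{T:approx}). The corresponding limit on controllers applies to demands in the interior of $\Lambda$ itself (Corollary~\ref{C:ctrl}).
\end{enumerate}
The first result rests on a property of kinematic waves. A short arc that runs at capacity during green transmits the \emph{duration} of each red exactly, although it lets the red move in time. Overlapping phases add such durations, and lost time makes some of them discrete. The programs that we run on this mechanism use Hooper's idea of nested restarts \cite{Hooper} and the usual encoding of stacks by real numbers \cite{Blondel}. A related phenomenon for Turing machines appears in \cite{Jeandel}.

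Section~\ref{S:model} sets up the model. Section~\ref{S:stab} proves the first result and Section~\ref{S:int} the second. Section~\ref{S:conc} lists what remains open.

\section{Problem formulation}\label{S:model}
\subsection{Notation}
A network consists of streets and nodes. A \emph{street} $r$ is a route with constant demand $\lambda_r>0$. It starts at a source with unlimited storage and passes \emph{gates} $0,1,\dots$, after the last of which vehicles leave freely. Consecutive gates are joined by an arc, and streets share no arcs. Gate $0$ is the \emph{entrance}. Every other gate is either a signalized \emph{movement} at a node or an unsignalized bottleneck, called a \emph{neck}. Gate $i$ has saturation flow $\mu_i\le1$, with $\mu_i=1$ for movements.

Every node has three phases, numbered modulo $3$. A \emph{simple node} has three movements, one per phase. A \emph{T node} has primary movements $0,1,2$ and secondary movements $\bar0,\bar1,\bar2$. Movement $i$ is green in phase $i$, and movement $\bar\imath$ in the other two phases. This is the usual three-phase scheme of a T-junction with a lane for each movement. Two movements of a node \emph{conflict} if no phase contains both. All networks are acyclic and all data are rational.

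For a real function or sequence $f$, write $\osc f=\sup f-\inf f$. For a sequence, write $\Delta f(k)=f(k+1)-f(k)$. Two sequences satisfy $f\approx g$ if $\sum|f-g|<\infty$.

\subsection{Arc dynamics and intersection control}
A \emph{plan} assigns a phase to each node at each time, with finitely many switches in bounded time. The \emph{effective green} $E_i$ of a movement is the set of times $t$ such that it is green throughout $[t-\delta,t]$. For other gates $E_i=\RR$. Conflicting movements therefore flow at times at least $\delta$ apart.

All arcs have the same triangular flow-density relation, scaled so that capacity and jam density equal $1$. An arc of length $\ell$ stores $\ell$ vehicles. Forward and backward waves cross it in times $\alpha=\varphi\ell$ and $\beta=(1-\varphi)\ell$, for a fixed rational $\varphi\in(0,1)$. Let $N_i(t)$ be the cumulative count at gate $i$ of street $r$. The kinematic wave solution from the empty state is the pointwise largest family satisfying the following conditions \cite{Newell,Daganzo}:
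\begin{gather}
0\le N_i(t)-N_i(s)\le\mu_i|E_i\cap[s,t]|\quad(s\le t),\label{E:gate}\\
N_{i+1}(t+\alpha)\le N_i(t)\le N_{i+1}(t-\beta)+\ell,\label{E:arc}\\
N_i(t)=0\quad(t\le0),\qquad N_0(t)\le\lambda_rt\quad(t\ge0).\label{E:init}
\end{gather}
Let $U_i(s)$ be the least of the upper bounds on $N_i(s)$ in \eqref{E:arc} and \eqref{E:init}. Maximality gives
\begin{equation}\label{E:rec}
N_i(t)=\min_{0\le s\le t}\big\{U_i(s)+\mu_i|E_i\cap[s,t]|\big\}.
\end{equation}
The \emph{deviation} of a gate is $D_i(t)=N_i(t)-\lambda_rt$. The total source queue $Q(t)$ is the sum of $-D_0(t)$ over all streets.

In the next two lemmas, $N,D$ refer to the upstream end of an arc, $N',D'$ to its downstream end, and $\lambda$ to its demand. Both lemmas are elementary kinematic wave theory.

\begin{lemma}\label{L:nec}
Let $N,N'$ be nondecreasing, with slopes at most $\mu$ and $1$, and satisfy \eqref{E:arc}. Then:
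\begin{itemize}
\item[(i)] $0\le N-N'\le\ell$;
\item[(ii)] $|N(t)-N'(t)-\alpha|\le\ell-\big(N'(t+\alpha)-N'(t-\beta)\big)$;
\item[(iii)] $N'(t)-N'(s)\le\ell+\mu(t-s-\ell)$ whenever $t-s\ge\ell$;
\item[(iv)] if $D$ converges as $t\to\infty$, then $\limsup D'-\liminf D'\le(1-\lambda)\ell$.
\end{itemize}
\end{lemma}
\begin{proof}
Monotonicity gives (i). For (ii), subtract $N'(t)+\alpha$ from \eqref{E:arc} and use the slope bound on $N'$. For (iii), use $N'(t)\le N(t-\alpha)$ and $N'(s)\ge N(s+\beta)-\ell$. For (iv), rewrite \eqref{E:arc} as
\begin{equation}\label{E:dev}
D'(t+\alpha)+\lambda\alpha\le D(t)\le D'(t-\beta)-\lambda\beta+\ell
\end{equation}
and let $t\to\infty$.
\end{proof}

\begin{lemma}\label{L:suf}
Consider counts defined on all of $\RR$. In cases (i) and (ii), inequality \eqref{E:arc} holds after a constant is added to $N'$.
\begin{itemize}
\item[(i)] $\osc D+\osc D'\le(1-\lambda)\ell$.
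\item[(ii)] Both counts rise at rate $1$ except during pauses, and the $k$th pause of $N'$ is the $k$th pause of $N$ translated by an amount in $[-\beta,\alpha]$.
\end{itemize}
Moreover:
\begin{itemize}
\item[(iii)] If $N'$ rises in pulses of rate $1$ and length $\ell$ that start at least $\ell/\mu$ apart, then some nondecreasing $N$ of slope at most $\mu$ satisfies \eqref{E:arc}.
\item[(iv)] If counts with bounded deviations satisfy \eqref{E:gate} and \eqref{E:arc} throughout the network for some plan on $\RR$, then that plan, started from the empty state, keeps $Q$ bounded.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Arrange that $\sup D'+\lambda\alpha=\inf D$, and use \eqref{E:dev}.

(ii) The functions $R=t-N$ and $R'=t-\alpha-N'$ measure accumulated pause time. Choose the constant so that they take the same value after corresponding pauses. Then $R'$ reaches each level at most $\alpha$ later and at most $\beta$ earlier than $R$. Thus $R'(t-\beta)\le R(t)\le R'(t+\alpha)$, which is \eqref{E:arc}.

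(iii) Let $N'$ rise from $k\ell$ to $(k+1)\ell$ starting at $s_k$. Let $N$ rise at rate $\mu$ from $(k+1)\ell$ to $(k+2)\ell$ starting at $s_k+\beta$. The upper bound in \eqref{E:arc} makes this rise at rate $1$ and starts at the same time. The lower bound makes it at rate $1$ and finishes at $s_{k+1}+\beta$, no earlier than $N$.

(iv) For a large constant $C$, the counts $\max(N_i-C,0)$ vanish up to time $\delta$ and satisfy \eqref{E:gate}--\eqref{E:init}. The true counts are at least as large.
\end{proof}

\subsection{Network capacity region and computable plans}
As in \cite{LJ}, a plan \emph{stabilizes} a demand vector $\lambda$ if $\limsup_{T\to\infty}T^{-1}\int_0^TQ(t)\,dt<\infty$. The capacity in direction $\lambda$ is
\[
\theta^*=\sup\{\theta:\text{some plan stabilizes }\theta\lambda\}.
\]
The region $\Lambda$ of \cite{LJ} is the convex hull of the nonnegative demands that can be served by holding one phase forever at each node.

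A plan is \emph{computable} if a program can evaluate each $|E_i\cap[0,t]|$ to any requested precision. Its counts are then computable by \eqref{E:rec}, since all wave travel times are positive. A deterministic feedback program that reads past counts and chooses rational switching times produces a computable plan, because the closed loop can be simulated. A plan has a \emph{rational cadence} if the switching times of each node are multiples of some rational number. Such a plan need not be computable.

\section{Network stability}\label{S:stab}
In this section every entrance has saturation flow equal to its demand. Each source queue is then nondecreasing, so a plan is stabilizing exactly when $Q$ is bounded.

Call a family of nondecreasing counts on $[0,\infty)$ \emph{balanced} if it has slopes at most $\mu_i$, satisfies \eqref{E:arc} for large $t$, keeps the flows of conflicting movements $\delta$ apart, and has a convergent deviation at every entrance. A stabilizing plan produces a balanced family. In a balanced family all deviations are bounded, by Lemma~\ref{L:nec}(i).

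\subsection{Nodes with no spare time}
A \emph{clique} is a set of pairwise conflicting movements. Its \emph{idle time} in an interval is the length of the interval minus the counts of its members there. A \emph{run} of a member $m$ is a maximal interval whose endpoints lie in the support of $dN_m$ and in which no other member flows. Consecutive runs belong to different members. They are separated by a \emph{gap} of length at least $\delta$.

\begin{lemma}\label{L:runs}
Let each member $m$ of a three-movement clique be fed by an arc of length $\ell_m$ whose upstream gate has saturation flow $\mu_m$. Suppose that
\[
\ell_m/\mu_m>\ell_m+\delta,\qquad\sum_m\lambda_m(1+\delta/\ell_m)=1.
\]
In a balanced family, the runs of $m$ have count $\approx\ell_m$ and duration $\approx\ell_m$, and the gaps have length $\approx\delta$. Successive runs of $m$ start at least $\ell_m/\mu_m-o(1)$ apart.
\end{lemma}
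\begin{proof}
Let a run of $m$ have count $x$ and duration $x+w$, and put $\psi=w-\delta(x-\ell_m)/\ell_m$. If $x>\ell_m$, Lemma~\ref{L:nec}(iii) gives $w\ge(1/\mu_m-1)(x-\ell_m)$. Since $1/\mu_m-1>\delta/\ell_m$, there is $\kappa>0$ such that $\psi\ge\kappa(w+|x-\ell_m|)$. This also holds, for small $\kappa$, when $x\le\ell_m$.

The run and the following gap, of length $g$, together last $x(1+\delta/\ell_m)+\psi+(g-\delta)$. Sum over the runs up to time $t$. The first terms add up to $t+O(1)$, because deviations are bounded. Hence $\sum\psi$ and $\sum(g-\delta)$ are finite.

Finally, if two late runs of $m$ start $s$ apart, Lemma~\ref{L:nec}(iii) gives $2\ell_m\le\ell_m+\mu_ms+o(1)$.
\end{proof}

\subsection{Networks that impose constraints on sequences}
A \emph{system} is a finite list of constraints on finitely many unknown bounded sequences $x_i:\ZZ\to\RR$. With $f(k)$ a finite rational combination of terms $x_i(k+h)$, and $s\ge0$ rational, the constraints are
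\[
\text{(C1) } f\text{ is constant},\qquad\text{(C2) }\osc f\le s,\qquad\text{(C3) }\Delta x_i(k)\in3\ZZ-1\text{ for all }k.
\]
A solution is \emph{$B$-small} if all $|x_i|\le B$ and the increments in (C3) lie in $\{-1,2\}$.

Clear denominators, move negative terms across, and introduce unknowns for shifts, partial sums and the forms in (C2). This reduces (C1) and (C2) to three elementary kinds:
\[
\text{sum: }x+y-z\text{ is constant},\quad\text{delay: }y(k+1)-x(k)\text{ is constant},\quad\text{range: }\osc x\le s.
\]
Unknowns may repeat, so a sum constraint can also say that $x$ is constant. Each original constraint (C1) becomes a linear combination of shifted sum and delay constraints. The bound $B$ grows by a computable factor. We assume this form, with $B\ge2$, and fix $\delta\in(0,1]$.

\medskip\noindent\textbf{Construction.} In the intended plan, a T node shows phase $j\bmod3$ for a time $M+u(j)$, for $j\in\ZZ$ in order. Here $M$ is a large constant. The T nodes are listed below, with three for each unknown $x$ and one for each sum or range constraint.
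\begin{center}
\begin{tabular}{lll}
Node & Intended $(u(3k),u(3k+1),u(3k+2))$ & Shared movements\\\hline
clock & $(0,0,0)$ & \\
$x^0$ & $(\Delta x(k),0,0)$ & $\bar1,\bar2$ with the clock\\
$x^1$ & $(0,\Delta x(k),0)$ & $\bar0,\bar2$ with the clock; $2$ with $x^0$\\
$x^2$ & $(0,0,\Delta x(k))$ & $\bar0,\bar1$ with the clock; $0$ with $x^1$\\
sum & $(\Delta x(k),\Delta y(k),0)$ & $\bar0$ with $x^0$; $\bar1$ with $y^1$;\\
 & & $\bar2$ with the clock; $2$ with $z^0$\\
range & $(\Delta x(k),0,0)$ & $\bar0$ with $x^0$; $\bar1,\bar2$ with the clock
\end{tabular}
\end{center}
For a delay constraint, $x^2$ and $y^0$ share movement $1$. Sharing generates an equivalence relation on movements, and each class forms one street. A street visits its T nodes in a fixed global order, along arcs of length $\ell_0$. With $g$ the number of movements at T nodes, set
\[
\ell_0=\frac{4B}{\min(\varphi,1-\varphi)},\qquad H=10^g(\ell_0+3),\qquad M=100H.
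\]
Streets of primary and secondary movements have demands
\[
\lambda_P=\frac{M-\delta}{3M},\qquad\lambda_S=\frac{2M-\delta}{3M}.
\]

For each unknown $x$ subject to (C3), add a simple node with movements $a,b,c$, called a \emph{pulse node}. Movements $a$ and $b$ have streets of their own. Movement $c$ is the first movement on the street that contains $\bar0$ of $x^0$, and an arc of length $\ell_0$ follows it. Each $m\in\{a,b,c\}$ is fed through a neck of saturation flow $\ell_m/(3M-1)$ and then an arc of length $\ell_m$, where
\[
(\ell_a,\ell_b,\ell_c)=(M-1-\delta,\ 3-\delta,\ 2M-\delta),\qquad
(\lambda_a,\lambda_b,\lambda_c)=\Big(\frac{\ell_a}{3M},\frac{\ell_b}{9M},\lambda_S\Big).
\]

The arc after an entrance has length $12M$, with two exceptions, both on unshared movements. It has length $M-\delta$ for each primary movement of the clock. It has length $M-\delta+s\lambda_P/(1-\lambda_P)$ for movement $1$ of a range node. The clock's primary movements, and the movements of each pulse node, satisfy the hypotheses of Lemma~\ref{L:runs}.

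\begin{lemma}\label{L:complete}
If the system has a $B$-small solution, some plan keeps $Q$ bounded.
\end{lemma}
\begin{proof}
At each T node take $u$ from the table. Choose $V$ with $\Delta V=u$ and $|V|\le2B$, and start phase $j\bmod3$ at time $jM+V(j)$. While $x^0$ shows phase $0$ in cycle $k$, its pulse node, if any, serves $a$ for a time $M-1$. It then serves $b$ for a time $3$ if $\Delta x(k)=2$. At all other times it serves $c$. Let every movement flow at rate $1$ throughout its effective green, and every entrance at its demand.

The pauses of secondary movement $\bar\jmath$ last $M+\delta+u(j)$. Those of primary movement $j+2$ last $2M+\delta+u(j)+u(j+1)$. By the table and the constraints, corresponding pauses along a street have equal lengths. Their starting times differ by at most $4B$. So Lemma~\ref{L:suf}(ii) handles the arcs between movements. Lemma~\ref{L:suf}(iii) supplies the counts at the necks.

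Every movement has $\osc D\le2M$, and so every neck has $\osc D\le4M$. All demands are below $2/3$. Thus Lemma~\ref{L:suf}(i) handles the entrance arcs of length $12M$.

At a range node, the $k$th effective green of movement $1$ starts at $(3k+1)M+x(k+1)+\delta$ and lasts $M-\delta$. Its deviation therefore has oscillation $(1-\lambda_P)(M-\delta)+\lambda_P\osc x$, and Lemma~\ref{L:suf}(i) applies again. The clock is the case $x=0$. Choose the additive constants successively along each street, and apply Lemma~\ref{L:suf}(iv).
\end{proof}

A point of $\RR^2$ is \emph{weakly computable} if it is the limit of a computable sequence of rational points $p_k$ with $\sum\|p_{k+1}-p_k\|<\infty$; compare \cite{AWZ}.

\begin{lemma}\label{L:sound}
If the network has a balanced family, then the system has a solution $(x_i)$. Suppose further that the family comes from a plan that is computable or has a rational cadence, and that the system requires $x_i(k+3)-x_i(k)$ to be constant for $i=1,2$. Then the solution can be chosen so that every point $(\Delta x_1(k),\Delta x_2(k))$ is weakly computable.
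\end{lemma}
\begin{proof}
\emph{Step 1: the clock.} Apply Lemma~\ref{L:runs} to the clock's primary movements. Their $q$th run starts at $t_*+qM+o(1)$ for some $t_*$. Runs of the same movement start at least $3M-o(1)$ apart. So the three movements eventually repeat in a fixed cyclic order.

We can therefore divide late times into \emph{slots} $I_j$, of length $M$ and with rational endpoints, such that $I_j$ contains one run, belonging to movement $j\bmod3$. The index $j$ increases or decreases with time, according to the cyclic order. In either case it ranges over a half-line, and limits below refer to the infinite end of that half-line. Let $m_j$ be the midpoint of $I_j$.

A movement of a T node is \emph{nominally green} in $I_j$ if it belongs to phase $j\bmod3$. Call it \emph{$h$-regular} if, on every sufficiently late interval of length at most $3M$, its count is within $h$ of its nominal green time. The clock's primary movements are $3$-regular.

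\emph{Step 2: all movements at T nodes are $H$-regular.} Let $\ell_0+3\le h\le H$. By Lemma~\ref{L:nec}(i), a movement joined to an $h$-regular one by an arc of length $\ell_0$ is $10h$-regular.

Next let $C$ be a clique $\{0,1,2\}$ or $\{i,\bar\imath\}$ of a T node. Its nominal greens partition time, and its demands sum to $1-|C|\delta/(3M)$. Hence
\begin{equation}\label{E:idle}
\text{idle time of $C$ up to time $t$}=\frac{|C|\delta}{3M}\,t+O(1).
\end{equation}
Suppose that all members except one, $z$, are $h$-regular. Cut time into periods of length $3M$ at midpoints of slots where $z$ is not nominally green. Each regular member flows in every late half-slot of its nominal green.

If $z$ flows during its nominal green in a late period, the period contains at least $|C|$ gaps. If it does not, the period has idle time at least $M-2h$. Either way the idle time is at least $|C|\delta$. By \eqref{E:idle} the excess is summable, so late periods have idle time at most $4\delta$. A late interval of length at most $3M$ then has idle time at most $8\delta$. Thus $z$ is regular with constant $2h+8\delta\le10h$.

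These two rules first reach the clock's secondary movements. They then reach the nodes in the order of the table, since each node shares at least two secondary movements with earlier ones. At most $g$ applications are needed.

\emph{Step 3: streets transmit durations.} Consider a late slot boundary at which the nominal green of $C$ changes. The outgoing movement flows within $2H$ before it, and the incoming one within $2H$ after it. So there is a gap within $2H$ of the boundary. Mark an interval of length $\delta$ in that gap.

By \eqref{E:idle}, the unmarked idle time is finite. Eventually there are no other gaps, and the runs follow the nominal order. The gaps have length $\approx\delta$, and the idle time within runs is $\approx0$.

At each T node, define $u(j)$ so that primary movement $j$ passes $M-\delta+u(j)$ vehicles between $m_{j-1}$ and $m_{j+1}$. This is the count of one run. Accounting for time in the cliques gives
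\begin{align}
\text{count of $\bar\jmath$ between $m_{j-1}$ and $m_{j+1}$}&\approx M-\delta-u(j),\label{E:sec}\\
\text{count of $j+2$ between $m_{j-1}$ and $m_{j+2}$}&\approx M-\delta-u(j)-u(j+1).\label{E:pri}
\end{align}
The endpoints of these intervals lie more than $\ell_0$ inside runs of the movement concerned. By Lemma~\ref{L:nec}(ii), an arc of length $\ell_0$ leading to that movement holds $\approx\varphi\ell_0$ vehicles at those times. So the counts in \eqref{E:sec} and \eqref{E:pri} agree, up to summable errors, at all movements of a street.

For each unknown, define $\tilde x$ on a half-line by $\Delta\tilde x(k)=u(3k)$ at node $x^0$. Up to sign and a constant, $\tilde x(k)$ is the deviation of movement $0$ at $m_{3k-1}$, so it is bounded. The shared movements now show that every row of the table holds for the sequences $\tilde x$, up to summable errors. They also give
\begin{equation}\label{E:lin}
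\Delta\tilde x+\Delta\tilde y\approx\Delta\tilde z\ \text{ for each sum},\qquad
\Delta\tilde y(k+1)\approx\Delta\tilde x(k)\ \text{ for each delay}.
\end{equation}

\emph{Step 4: range constraints.} At a range node, let $\tau_k$ be the start of the run of movement $1$ associated with $I_{3k+1}$. Then $|\tau_k-\tau_{k-1}|\approx3M+\Delta\tilde x(k)$. The count of this movement between the two times is $\approx3M\lambda_P$. So $D(\tau_k)\pm\lambda_P\tilde x(k+1)$ converges, with a sign fixed by the direction of $j$. During each run, $D$ rises by $(1-\lambda_P)(M-\delta)+o(1)$. Lemma~\ref{L:nec}(iv), applied to the entrance arc, gives $\limsup\tilde x-\liminf\tilde x\le s$.

\emph{Step 5: constraints (C3).} At a pulse node, Lemma~\ref{L:runs} shows that runs of $c$ last $2M-\delta+o(1)$. The pauses between them last at least $M-1-o(1)$. By Lemma~\ref{L:nec}(i), $c$ is $2H$-regular with respect to the nominal green of $\bar0$.

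No late pause contains $m_{3k-1}$ or $m_{3k+1}$, since it would cover a quarter of a nominally green slot. There is a pause between these two times, by regularity in $I_{3k}$. There is no room for two pauses and a run. By Step 3 and \eqref{E:sec}, the one pause lasts $M+\delta+\Delta\tilde x(k)+o(1)$.

This pause contains at most one run of $a$, since such runs start at least $3M-1-o(1)$ apart. It contains at least one, since a single run of $b$ is too short to fill it. If it contains $\nu$ runs of $b$, its length is $\delta+(M-1)+3\nu+o(1)$. Therefore $\Delta\tilde x(k)=3\nu-1+o(1)$.

\emph{Step 6: the limit.} Translate the sequences $\tilde x$ by larger and larger multiples of $3$, and take a pointwise convergent subsequence. By Steps 3--5 the limit solves the system.

Suppose that the plan is computable. Then $\Delta\tilde x_i$ is a computable sequence of reals, since it is read from counts at the times $m_j$. Under the further hypothesis, \eqref{E:lin} gives $\Delta\tilde x_i(k+3)\approx\Delta\tilde x_i(k)$ for $i=1,2$. Along each residue class modulo $3$, the points $(\Delta\tilde x_1(k),\Delta\tilde x_2(k))$ thus form a computable sequence of finite length. Rational approximations with summable errors show that its limit is weakly computable.

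Suppose instead that node $x_i^0$ has rational cadence $\tau$. A gap $(t,t')$ between primary runs forces a switch in $[t,t'-\delta]$, an interval of length $o(1)$. So $M+\Delta\tilde x_i(k)$ is within $o(1)$ of $\tau\ZZ$. The limits are rational, and hence weakly computable.
\end{proof}

\subsection{Constraints that run programs}
A \emph{polyhedral relation} $R$ is a finite union of closed rational polytopes in $[0,1]^d\times[0,1]^d$. An \emph{orbit} is a sequence $z:\ZZ\to[0,1]^d$ with $(z(k),z(k+1))\in R$ for all $k$. Our relations keep the first two coordinates fixed. We call that pair the \emph{parameter} of the orbit.

\begin{lemma}\label{L:system}
From $R$ one can compute a system with the following properties. It requires $x_i(k+3)-x_i(k)$ to be constant for $i=1,2$. If $R$ has an orbit, the system has a $3$-small solution. For every solution, some point $(\Delta x_1(k),\Delta x_2(k))$ is the parameter of an orbit.
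\end{lemma}
\begin{proof}
Add an integer coordinate $\zeta\in[0,1]$ for each polytope, and require these coordinates to sum to at least $1$. Relax each inequality of a polytope by a large multiple of its $1-\zeta$. Orbits are then described by integrality of some coordinates and by finitely many inequalities
\begin{equation}\label{E:mip}
v\cdot z(k)+v'\cdot z(k+1)\le\eta,
\end{equation}
including $0\le z\le1$. We intend $x_i(3k)=z_i(k)$ and $x_i(3k+1)=x_i(3k+2)=0$.

Introduce an unknown $e$ subject to (C3) and $\osc e\le2$. Its values differ by integers, lie in an interval of length $2$, and decrease by $1$ modulo $3$ at each step. After adding a constant and translating the whole solution, $e$ takes the values $0,2,1$ on the residues $0,1,2$. The indicator of residue $p$ is then $\chi_p(k)=(\Delta e(k-p)+1)/3$.

For distinct residues $p,q$, let $[f;p,q;\eta]$ denote the constraint
\[
\osc\big(f+K(\chi_p-\chi_q)\big)\le2K+\eta,
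\]
which is of kind (C2). It implies $f(k)-f(k')\le\eta$ for all $k\equiv p$ and $k'\equiv q$. The converse holds when $K\ge2\sup|f|$, because the supremum is then approached on residue $p$ and the infimum on residue $q$. Choose $K\ge|\eta|$ large enough for all intended solutions.

Impose $[x_i;1,2;0]$ and $[x_i;2,1;0]$. These make $x_i$ constant off the multiples of $3$, and we subtract that constant. Impose \eqref{E:mip} by $[v\cdot x(k)+v'\cdot x(k+3);0,1;\eta]$. For each integer coordinate, add an unknown $w$ subject to (C3), with $w-e-3x_i$ constant. Its increments at $3k-1$, $3k$ and $3k+1$ are
\[
3z_i(k)-1,\qquad2-3z_i(k),\qquad-1.
\]
So (C3) forces $z_i(k)\in\ZZ$, and the increments lie in $\{-1,2\}$ when $z_i(k)\in\{0,1\}$. Finally, add the two constraints on $x_1$ and $x_2$, which the intended solutions satisfy. The parameter is $(\Delta x_1(-1),\Delta x_2(-1))$.
\end{proof}

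An orbit has no initial state that we can prescribe. The next lemma overcomes this by a version of Hooper's nested restarts \cite{Hooper}. Call $F$ \emph{effectively closed} if it is obtained from $[\frac14,\frac34]^2$ by removing open rational squares listed by a program.

\begin{lemma}\label{L:program}
From a program for $F$ one can compute a polyhedral relation whose orbits have exactly the points of $F$ as parameters.
\end{lemma}
\begin{proof}
\emph{Stacks and tests.} Store a stack over $m\ge2$ symbols in a coordinate $\sigma\in[0,1]$. Give the symbols the digits $0,2,\dots,2m-2$. Pushing digit $d$ maps $\sigma$ to $(\sigma+d)/(2m-1)$. These maps have disjoint closed images, which determine the top symbol, and popping is the inverse map. An attempt to read a value outside the images has no successor state. One more coordinate stores a finite control.

Four designated stacks also have a coordinate $\rho\in[0,1]$. A push maps $\rho$ to $(\rho+1)/2$ for the symbol $1$, and to $\rho/2$ otherwise. A pop inverts this. After a binary word $v$ has been pushed, with its first letter on top, $\rho$ lies in $J_v=[0.v,\,0.v+2^{-|v|}]$ whatever its earlier value.

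Take a deterministic stack machine $P$ that never halts and pushes or pops at most one symbol per stack in a step. It treats $\#$ as the bottom of a stack, and never pushes or pops it. It enumerates all quadruples of binary words $v_1,\dots,v_4$ for which
\[
[\min J_{v_1},\max J_{v_2}]\times[\min J_{v_3},\max J_{v_4}]
\]
lies in a removed square. For each one it enters a test state with these words on the designated stacks. A step from that state is allowed only if the parameter $p\in[\frac14,\frac34]^2$ lies outside $(\rho_1,\rho_2)\times(\rho_3,\rho_4)$. This is a union of four closed linear conditions. Points of $F$ pass all tests. Any other point fails some fixed test, whatever lies below the markers $\#$.

\emph{Restarts.} Add two stacks over $\{1,\#\}$. The relation describes one elementary step of the following recursive procedure $\mathsf{Run}(\sX,\sY)$.
\begin{enumerate}
\item Push $\#$ on $\sY$ and on every stack of $P$. Put $P$ in its initial state.
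\item While the top of $\sX$ is $1$: pop $\sX$; call $\mathsf{Run}(\sY,\sX)$; push $1$ on $\sY$; execute a step of $P$.
\item While the top of $\sY$ is $1$: pop $\sY$; call $\mathsf{Run}(\sY,\sX)$; push $1$ on $\sX$; pop each stack of $P$ whose top is not $\#$.
\item Pop $\sY$ and every stack of $P$. Return.
\end{enumerate}
A call saves the calling line and the state of $P$ on a further stack. A return restores them and exchanges the roles of the two stacks again.

The \emph{fuel} of a call is the number of $1$s on top of its first argument at entry. Unless it is blocked, a call with finite fuel $f$ executes the first $f$ steps of $P$ and returns with all stacks restored. This follows by induction, since its nested calls have fuel less than $f$. A call with infinite fuel likewise executes all steps of $P$. For $p\in F$ such a call gives a forward infinite trajectory. A limit of its translates is an orbit, since the relation is compact.

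Conversely, we show that the calls in any orbit have unbounded or infinite fuel. Then all tests are passed and $p\in F$. Suppose that the fuels are bounded. Every call made after time $0$ then returns.

The activation in progress at time $0$ also returns. Indeed, successive calls in line 2 have increasing fuel, and successive calls in line 3 have decreasing fuel. The same holds for the activation that it returns to, and so on. Number these activations $0,1,2,\dots$. Let $f_i$ be the number of $1$s on top of the first argument of activation $i$ when it returns.

Activation $i+1$ resumes just after a call, with $f_i$ ones on top of its $\sY$. It pushes one further $1$, on $\sY$ or on $\sX$. In line 3 it then moves all the top ones of $\sY$ to $\sX$. Thus $f_{i+1}\ge f_i+1$. If $f_i\ge1$, it also makes a call with fuel at least $f_i-1$. This contradicts boundedness.
\end{proof}

The last ingredient is a covering argument of the kind used for points on computable curves \cite{GLM}.

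\begin{lemma}\label{L:set}
Some nonempty effectively closed set contains no weakly computable point.
\end{lemma}
\begin{proof}
Run in parallel all programs $m=1,2,\dots$ that list rational points. As long as the polygon listed by program $m$ has length at most $1$, remove the open square of half-side $r=2^{-m-8}$ around each listed point. These squares are covered by $1/r+1$ squares of half-side $2r$, of total area at most $32r$. The total area removed is at most $1/8$, which is less than $1/4$. A sequence of finite length has a tail of length at most $1$. So every weakly computable point is removed.
\end{proof}

\subsection{Stabilizable networks without computable control}
\begin{theorem}\label{T:main}
Fix any rational $\delta\in(0,1]$. Consider networks as in Section~\ref{S:model} whose arcs have length at least $2$.
\begin{itemize}
\item[(i)] It is undecidable whether a given demand is stabilizable. It is also undecidable whether $\theta^*\ge1$.
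\item[(ii)] There are a network and a demand, with $\theta^*=1$, such that some plan keeps $Q$ bounded, while $Q(t)\to\infty$ under every computable plan and under every plan with a rational cadence.
\end{itemize}
\end{theorem}
\begin{proof}
Given an effectively closed $F$, apply Lemmas~\ref{L:program} and \ref{L:system} and build the network. If $F\ne\emptyset$, Lemma~\ref{L:complete} shows that its demand $\lambda$ is stabilizable. The entrances admit nothing larger, so $\theta^*=1$.

Conversely, suppose that $\theta^*\ge1$. Under a plan that stabilizes $\theta\lambda$, the function
\[
\sum_r\big(\lambda_rt-N_{r,0}(t)\big)=(1-\theta)\,t\sum_r\lambda_r+Q(t)
\]
is a sum of nondecreasing terms, and $\liminf Q<\infty$. For each $n$ we can therefore choose $\theta$ near $1$, a plan, and a window of length $n$ on which this function grows by at most $1/n$. Translate the windows to start at $0$. From all counts of a street, subtract its entrance count at that time.

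By the Arzel\`a--Ascoli theorem a subsequence converges locally uniformly. The slope bounds, inequality \eqref{E:arc} and the separation of conflicting flows pass to the limit. In the limit every entrance flows at exactly its demand. The limit is thus balanced, and Lemmas~\ref{L:sound}--\ref{L:program} give $F\ne\emptyset$.

So both properties in (i) are equivalent to $F\ne\emptyset$. Let the program for $F$ remove everything if a given Turing machine halts, and nothing otherwise. This proves (i).

For (ii), take $F$ from Lemma~\ref{L:set}. Suppose that a plan of either stated kind kept $Q$ bounded. Lemmas~\ref{L:sound}--\ref{L:program} would give a weakly computable point of $F$, which is impossible. Since $Q$ is nondecreasing, it tends to infinity.
\end{proof}

\section{Demands inside the capacity region}\label{S:int}
Entrances may now have any saturation flow. Let $\theta_{\rm LP}$ be the largest $\theta$ with two properties. Every unsignalized gate of street $r$ has saturation flow at least $\theta\lambda_r$. Every node has phase shares, summing to $1$, that give each movement of street $r$ a total share of at least $\theta\lambda_r$. This is a linear program that splits by node.

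The lower bound uses the following theorem from \cite{FHKS}. There is a constant $\gamma_0>0$ such that it is NP-hard to distinguish $3$-colorable $5$-regular graphs from $5$-regular graphs in which every assignment of three colors leaves at least a fraction $\gamma_0$ of the edges monochromatic. We take $\gamma_0$ rational.

\begin{theorem}\label{T:approx}
\leavevmode
\begin{itemize}
\item[(i)] Always $\theta^*\le\theta_{\rm LP}$. If all arcs have length at least $L>6\delta$, a fixed-time plan with cycle $L/2$ stabilizes $(1-6\delta/L)\theta_{\rm LP}\lambda$.
\item[(ii)] There is an absolute constant $c>0$ with the following property. Fix rational $L\ge\delta>0$ and put $\varepsilon=c\delta/L$. Consider networks of simple nodes with all arcs of length $L$, all saturation flows $1$ and all demands $1/3$. It is NP-hard to distinguish those with $\lambda\in\Lambda$ and $\theta^*=1$ from those with $\theta^*\le1-\varepsilon$.
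\end{itemize}
\end{theorem}
\begin{proof}
(i) A stabilizing plan has $Q$ bounded along a sequence of times tending to infinity. A limit of its phase shares along that sequence is feasible for the linear program.

For the second claim, let $\lambda'=(1-6\delta/L)\theta_{\rm LP}\lambda$. Give a phase with optimal share $\pi$ the duration $\delta+(L/2-3\delta)\pi$. Each movement of street $r$ has at least $\lambda'_rL/2$ effective green per cycle. Let it flow at rate $1$ on a periodic subset of exactly that size. Let the other gates flow at rate $\lambda'_r$. Then $\osc D\le\lambda'_r(1-\lambda'_r)L/2$ at every gate, and parts (i) and (iv) of Lemma~\ref{L:suf} apply.

(ii) Given a $5$-regular graph $G_0$, let $G$ be its Cartesian product with a triangle. It is $7$-regular; let $n$ be its number of vertices. If $G_0$ is $3$-colorable, so is $G$. An independent set of size $k$ in $G$ properly colors $k$ vertices of $G_0$, leaving at most $5(n/3-k)$ edges that could be monochromatic. In the negative case we thus have $k\le(1/3-\gamma)n$, where $\gamma=\gamma_0/6$.

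Create a street for each vertex of $G$ and a simple node for each edge. The node carries the streets of its two endpoints and a third street of its own. Streets visit their nodes in a fixed global order.

Suppose that $G$ is $3$-colored. Give each third street the color missing at its node. Showing green to one color everywhere serves demand $1$ on all streets of that color. Hence $\lambda\in\Lambda$. For $\theta<1$, rotate through the colors, holding each for a time $S\ge\delta/(1-\theta)$. Let all gates of a street flow during the last $\theta S$ of its turn. By parts (ii) and (iv) of Lemma~\ref{L:suf}, this plan stabilizes $\theta\lambda$. So $\theta^*=\theta_{\rm LP}=1$.

In the negative case, put $W=24L/\gamma$ and $\varepsilon=\gamma\delta/(14W)$, so that $c=\gamma^2/336$. Run any plan with demand $\theta\lambda$, where $\theta\ge1-\varepsilon$, up to a multiple $T$ of $W$. Let $Z$ be the number of vehicles then in sources or on arcs. The total idle time of all nodes is at most $7n\varepsilon T/2+7Z$.

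Divide $[0,T]$ into windows of length $W$. Call a vertex \emph{active} in a window if its first movement passes more than $6L$ vehicles. By Lemma~\ref{L:nec}(i), all seven of its movements then flow in that window. An edge with two active endpoints thus has idle time at least $\delta$ in the window. Deleting one endpoint of every such edge leaves an independent set of active vertices. Summing the counts at the first movements of the vertex streets gives
\[
\frac{(1-\varepsilon)nT}{3}-Z\le\Big(\frac13-\gamma\Big)nT+\frac W\delta\Big(\frac{7n\varepsilon T}{2}+7Z\Big)+\frac{6LnT}{W}.
\]
Each of $\varepsilon/3$, $7W\varepsilon/(2\delta)$ and $6L/W$ is at most $\gamma/4$. Therefore $(1+7W/\delta)Z\ge\gamma nT/4$. The arcs hold $O(nL)$ vehicles, and $Q$ falls at rate $O(n)$ at most. So, for constants $c_1,c_2>0$ depending only on $\delta$ and $L$,
\begin{equation}\label{E:grow}
Q(t)\ge c_1nt-c_2n\quad\text{for every plan and all }t\ge0.
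\end{equation}
In particular $\theta^*\le1-\varepsilon$.
\end{proof}

Part (i) also holds for $\delta=0$. In that case the linear program decides stabilizability and fixed-time plans suffice. Lost time is therefore essential to Theorem~\ref{T:main}.

The next statement turns Theorem~\ref{T:approx}(ii) into a limit on controllers, by the simulation argument used for wireless networks in \cite{STT}.

\begin{corollary}\label{C:ctrl}
Fix $\delta,L,\varepsilon$ as in Theorem~\ref{T:approx}(ii), and a rational cadence. Consider a controller with that cadence, possibly randomized and centralized, whose decision at time $t$ takes time polynomial in $t$ and the network size. Suppose that, on the networks of that theorem and for every demand in $(1-\varepsilon)\Lambda$, it keeps $T^{-1}\int_0^T\mathbb{E}Q(t)\,dt$ below a fixed polynomial in the network size for all $T$. Then $\mathrm{NP}=\mathrm{RP}$.
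\end{corollary}
\begin{proof}
Choose a time step that divides $\alpha,\beta,\delta$ and the cadence. By induction in \eqref{E:rec}, each count is concave on each step. On the step starting at $t_0$,
\[
N_i(t)=\min\{U_i(t),\ N_i(t_0)+|E_i\cap[t_0,t]|\},
\]
which is a minimum of affine functions with slopes in $\{0,\lambda_r,1\}$. So the closed loop can be simulated exactly in polynomial time.

Simulate it with all demands equal to $(1-\varepsilon)/3$, up to a time $T$. In the positive case, some grid time in $[T/2,T]$ has $\mathbb{E}Q\le p(n)$, for a polynomial $p$ independent of $T$. Accept if $Q\le3p(n)$ at some such grid time. By Markov's inequality we accept with probability at least $2/3$. In the negative case, \eqref{E:grow} rules out acceptance once $T$ exceeds a suitable polynomial in $n$.
\end{proof}

The demands used in the positive case are interior points of $\Lambda$. The rotating plan serves them with $Q=O(n)$, at the given cadence. A drift inequality as in \cite[Lemma 1]{LJ}, with its ratio $K/\epsilon$ polynomial in the network size, would give the guarantee that Corollary~\ref{C:ctrl} excludes.

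\section{Conclusion and outlook}\label{S:conc}
With spillback and start-up lost time, each intersection can still choose its phase cheaply, but the capacity of the network no longer splits by intersection. In the model studied here, no deterministic algorithm stabilizes every stabilizable demand. Efficient methods can come within a relative distance of order $\delta/L$ of capacity. Under standard complexity assumptions, neither a capacity estimate nor a polynomial queue guarantee can improve on that order.

Several questions remain. Our networks use overpasses, and we do not know whether the results hold for planar networks or for two-phase signals. Theorem~\ref{T:main}(ii) does not cover randomized controllers without a rational cadence. We have not treated gradual start-up profiles or random flow-density relations. Finally, the constants $6$ and $c$ in Theorem~\ref{T:approx} are far apart.

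\end{document}
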